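# Sharp Spectral-Gap Certification of Transport MCMC from a Gradient Bound via Step-Size Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2026a) certifies transport MCMC by converting a bound $M$ on the gradient of $\log(\pi/q_\phi)$ into a bound on its oscillation. The resulting spectral gap deteriorates quickly with the dimension $d$, even when $M$ does not grow. We determine the best gap that the gradient bound, taken in latent coordinates, can certify by itself. Over all Metropolis–Hastings samplers whose proposal is built from the flow, the optimal worst-case inverse gap is

$$\Theta\big(Me^{M^2/4}+\log\log d\big),\qquad M\ge1,\quad d\ge\max(M^4,8),$$

with absolute constants. The optimum is attained by adding local moves to the independence sampler, with step sizes obtained by repeated squaring. With only $J$ step sizes, the optimal inverse gap is $d^{1/(2^J-1)}$ up to logarithms. All bounds concern the exact $L^2$ gap on $\mathbb R^d$. They require no convexity, second derivatives or bounded importance weights.

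## 1 Introduction

Transport MCMC fits a normalizing flow $q_\phi$ to a target $\pi$ and corrects the remaining error by Metropolis–Hastings (MH). Hu (2026a) bounds the spectral gap of the independence sampler on a credible set through the oscillation of $h=\log(\pi/q_\phi)$. That oscillation is bounded by a sample range plus $2M\varepsilon^*$, where $M$ bounds $|\nabla h|$ and $\varepsilon^*$ is a covering radius. For the regularised banana flows of that paper, the estimate of $M$ stays below one up to $d=20$, while the reported gap falls to about $10^{-4}$.

No better covering argument can remove this dependence on dimension. If $h$ is linear in the latent variable with slope $M$, the independence sampler on a latent ball of radius about $\sqrt d$ has gap $O(e^{M^2/2-M\sqrt d})$. This suggests changing the kernel and asking:

> *If all that is known about a flow is that its log-density ratio is $M$-Lipschitz in latent space, what is the largest spectral gap that a Metropolis–Hastings sampler built from it can guarantee?*

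We answer this question up to absolute constants.

**Contribution 1: A local–global inequality.** We bound the variance by the sum of a gradient energy and the independence-MH energy, with coefficients $O(Me^{M^2/4})$ (Theorem 1). The gradient energy alone requires the exponent $M^2/2$, and the independence energy alone admits no finite coefficient.

**Contribution 2: The ladder sampler.** We give a sampler that uses one density evaluation per step, no gradients and no normalising constant. Its inverse gap is $O(Me^{M^2/4}+\log\log d)$ (Theorem 6). A version applies when $h$ is controlled only on a latent ball containing the credible set (Corollary 7).

**Contribution 3: Two barriers.** No proposal kernel improves either term (Theorem 8). The first is forced by two modes in unknown directions. The second is forced by a ridge of unknown codimension, and occurs already for strongly log-concave targets.

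**Contribution 4: The value of each step size.** One, two and three local step sizes give inverse gaps of order $d$, $d^{1/3}$ and $d^{1/7}$, up to logarithms (Theorem 10).

| Sampler | Best worst-case inverse gap |
|---|---|
| Independence MH on $\mathbb R^d$ | $\infty$ |
| Independence MH and one local step size | $d$ |
| Independence MH and $J$ local step sizes | $d^{1/(2^J-1)}$ |
| Any flow-based MH kernel (attained by the ladder) | $Me^{M^2/4}+\log\log d$ |

*Table 1: Summary of results. The middle rows hold for fixed $M$ and $J$, up to powers of $\log d$.*

**Outline.** Section 2 fixes the model and reviews earlier bounds. Section 3 proves the local–global inequality, and Section 4 analyses the ladder. Section 5 proves the matching negative results. Section 6 discusses their scope.

## 2 Background

### 2.1 Flow-based Metropolis–Hastings kernels

Let $T_\phi$ map $q_\phi$ to $\nu=\mathcal N(0,I_d)$. We work in latent coordinates, where the target is

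$$\mu=w\nu,\qquad w=e^h,\qquad h=\log(\pi/q_\phi)\circ T_\phi^{-1}.$$

For $M\ge1$, let $\mathcal H_M$ be the set of $M$-Lipschitz functions $h$ with $\int e^h\,d\nu=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $Q$ be any Markov kernel on $\mathbb R^d$. Write $\nu(dx)Q(x,dy)=p(x,y)\lambda(dx,dy)$ with $\lambda$ symmetric. The MH kernel with proposal $Q$ has Dirichlet form (Tierney, 1998)

$$\mathcal E_Q(f)=\frac12\int (f(x)-f(y))^2\min\{w(x)p(x,y),\,w(y)p(y,x)\}\,d\lambda. \tag{1}$$

Its spectral gap is $\gamma(Q,h)=\inf_f\mathcal E_Q(f)/\mathrm{Var}_\mu f$. Bounded functions are dense in $L^2(\mu)$, so we take $f$ bounded throughout. The best certifiable gap is

$$\gamma^*(M,d)=\sup_Q\ \inf_{h\in\mathcal H_M}\gamma(Q,h).$$

Thus the proposal may depend on the flow, on $M$ and on the current state. The residual $h$ enters only through the acceptance step.

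Choosing at random among several MH kernels averages their Dirichlet forms. By (1), this average is at most the form of the averaged proposal, so such samplers cannot exceed $\gamma^*$.

### 2.2 Standard moves

Let $\xi\sim\nu$. For $0<s\le1$, the preconditioned Crank–Nicolson (pCN) move of *step size* $s$ proposes $y=(1-s)x+\sqrt{2s-s^2}\,\xi$ (Cotter et al., 2013). Its Dirichlet form is

$$\mathcal E_s(f)=\tfrac12\mathbb E\big[\min\{w(X),w(Y)\}(f(X)-f(Y))^2\big],\qquad X=Z+\sqrt s\,G,\quad Y=Z+\sqrt s\,G', \tag{2}$$

where $Z\sim\mathcal N(0,(1-s)I_d)$ and $G,G'\sim\nu$ are independent. The case $s=1$ is independence MH.

The random-walk move of step size $s$ proposes $y=x+\sqrt{2s}\,\xi$. We write $\mathcal E^{\rm rw}_s$ for its form.

### 2.3 Earlier bounds

The gap of independence MH is exactly $1/\operatorname{ess\,sup}w$ (Mengersen and Tweedie, 1996; Gåsemyr, 2006). It therefore vanishes for nonconstant linear $h$. The sharp bound in terms of oscillation is $e^{-\mathrm{osc}(h)}$; the expression $2/(1+e^{\mathrm{osc}(h)})$ in Hu (2026a) exceeds it by a factor below two. Hu (2026b) obtains a dimension-free certificate by restricting the chain to a set on which $h$ has small range. Grenioux et al. (2023) bound the mixing time of independence MH for locally Lipschitz log-weights and strongly log-concave targets.

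Combining flow proposals with local moves is the approach of Gabrié et al. (2022) and Samsonov et al. (2022). For pCN, the dimension-free gaps of Hairer et al. (2014) rely on a trace-class covariance. The explicit bound of Andrieu et al. (2024), for smooth convex potentials, is of order $1/d$ when the covariance is $I_d$. The Langevin diffusion has inverse gap $O(M^2e^{M^2/2})$ on $\mathcal H_M$ (see Cattiaux and Guillin, 2022, Theorem 1.2).

The closest sharp result is due to Vence-Nogueira (2026). It shows that, for *arbitrary adaptive algorithms*, the optimal dimension-free expected number of evaluations for one sample from $\mu$ is $\Theta(Me^{M^2/8})$. Our results show that the answer for MH chains differs in two ways: the exponent doubles, and the dimension cannot be removed.

### 2.4 Results used without proof

**(F1) Gaussian concentration.** If $\log V$ is $\delta$-Lipschitz and $\int V\,d\nu=1$, then $\int V^p\,d\nu\le e^{p^2\delta^2/2}$ for $p\ge0$. This is Herbst's bound together with $\int\log V\,d\nu\le0$.

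**(F2) Displacement interpolation** (McCann, 1997). Let $(x_0,x_1)$ be the quadratic optimal coupling of densities $m_0,m_1$ with finite second moments. For each $0<t<1$, the point $x_t=(1-t)x_0+tx_1$ has a density $m_t$, and $m_t(x_t)\le m_0(x_0)^{1-t}m_1(x_1)^t$ almost surely.

**(F3) Lipschitz transport** (Brigati and Pedrotti, 2024, Theorem 1.4). A probability measure with $M$-Lipschitz log-density relative to $\mathcal N(z,sI_d)$ is the image of $\nu$ under a map with Lipschitz constant $\sqrt s\exp(M^2s/2+2M\sqrt s)$. If $M^2s\le1/8$, Gross's logarithmic Sobolev inequality then gives $\mathrm{Ent}(g^2)\le10s\int|\nabla g|^2$ for this measure.

## 3 A Local–Global Poincaré Inequality

We connect two target samples in three stages. Each sample descends along a transport path towards the flow's distribution. Both stop at a common random level of $h$. One independence move then joins the two stopping points. The use of transport paths to bound variances follows Menz and Schlichting (2014).

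**Theorem 1 (Local–global inequality).** *For $h\in\mathcal H_M$ and bounded $f\in C^1(\mathbb R^d)$,*

$$\mathrm{Var}_\mu f\le CMe^{M^2/4}\,\mathcal E_1(f)+CM^2e^{M^2/8}\int|\nabla f|^2d\mu.$$

*Proof.* **Step 1 (Paths).** Couple $x_0\sim\nu$ and $x_1\sim\mu$ as in (F2). Set

$$r=|x_1-x_0|,\qquad a_t=t(1-t),\qquad u_t=h(x_1)-(1-t)Mr,\qquad \rho_t=e^{a_t(Mr-r^2/2)}.$$

The Lipschitz condition gives $u_t\le h(x_t)$. Since $|x_t|^2=(1-t)|x_0|^2+t|x_1|^2-a_tr^2$, (F2) shows that the $\nu$-density of $x_t$, evaluated at $x_t$, is at most $e^{th(x_1)-a_tr^2/2}=e^{tu_t}\rho_t$. Hence, for measurable $\Psi\ge0$ and $0<t<1$,

$$\mathbb E\big[\Psi(x_t)\,e^{-tu_t}/\rho_t\big]\le\int\Psi\,d\nu. \tag{3}$$

**Step 2 (Descent).** Fix $\ell\in[0,M]$, and let $U$ be an independent uniform variable on $[0,1]$. Let $\tau$ be the first $t\in[0,1]$ with $u_t\ge\ell+U$, and put $\tau=1$ if there is none. For $t>\tau$ we have $u_t\ge0$, so $e^{tu_t}\le w(x_t)$. By Cauchy–Schwarz,

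$$(f(x_1)-f(x_\tau))^2\le r^2\int_0^1\rho_t\,dt\ \int_0^1|\nabla f(x_t)|^2\,\frac{w(x_t)e^{-tu_t}}{\rho_t}\,dt.$$

If $r\le3M$, then $r^2\int\rho_t\,dt\le9M^2e^{M^2/8}$. If $r>3M$, then $\rho_t\le e^{-\min(t,1-t)r^2/12}$, so $r^2\int\rho_t\,dt\le24$. Applying (3) gives

$$\mathbb E(f(x_1)-f(x_\tau))^2\le24M^2e^{M^2/8}\int|\nabla f|^2d\mu. \tag{4}$$

**Step 3 (Law of the stopping point).** Given the path, $\tau$ has density $Mr\,\mathbf 1\{\ell\le u_t\le\ell+1\}$ on $(0,1)$. Also

$$r\rho_t=re^{-a_t(r-M)^2/2}e^{a_tM^2/2}\le(M+a_t^{-1/2})e^{a_tM^2/2}.$$

Thus (3), applied to $\Psi\mathbf 1\{h\ge\ell\}$, gives

$$\mathbb E[\Psi(x_\tau);\,0<\tau<1]\le eM\int_0^1(M+a_t^{-1/2})e^{t\ell+a_tM^2/2}dt\ \int_{\{h\ge\ell\}}\Psi\,d\nu.$$

The exponent equals

$$\frac\ell2+\frac{M^2}8+\frac{\ell^2}{2M^2}-\frac12\Big(M(t-\tfrac12)-\frac\ell M\Big)^2.$$

Since $\ell\le M$ and $\int_0^1a_t^{-1/2}dt=\pi$, the prefactor is at most $e^{3/2}(\sqrt{2\pi}+\pi)Me^{M^2/8+\ell/2}\le26Me^{M^2/8+\ell/2}$.

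If $\tau=0$, then $h(x_0)\ge\ell$. If $\tau=1$, then $h(x_1)\le\ell+1$. So the $\nu$-density of $x_\tau$ is at most

$$g_\ell=Ke^{\ell/2}\mathbf 1\{h\ge\ell\}+w\mathbf 1\{h\le\ell+1\},\qquad K=27Me^{M^2/8}.$$

**Step 4 (Jump).** Draw $\ell$ uniformly from $[0,M]$, and run two independent copies of the construction with this same $\ell$. The pair $(x_\tau,x'_{\tau'})$ has $\nu\otimes\nu$-density at most

$$\frac1M\int_0^Mg_\ell(x)g_\ell(y)\,d\ell\le\Big(\frac{K^2}M+2eKe^{M/2}+e^{M+1}\Big)\min\{w(x),w(y)\}.$$

The first term comes from integrating $e^\ell$ up to $\min\{h(x),h(y)\}$. In a cross term, $h(x)\le\ell+1$ and $h(y)\ge\ell$ imply $w(x)\le e\min\{w(x),w(y)\}$. In the last term both weights are at most $e^{M+1}$. The bracket is at most $CMe^{M^2/4}$, so

$$\mathbb E(f(x_\tau)-f(x'_{\tau'}))^2\le CMe^{M^2/4}\mathcal E_1(f). \tag{5}$$

Finally, $2\mathrm{Var}_\mu f=\mathbb E(f(x_1)-f(x_1'))^2$. Split this difference at the two stopping points and apply (4) and (5). ∎

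## 4 The Ladder Sampler

Theorem 1 contains a gradient energy, which must be replaced by MH energies. A single step size does this poorly, because large steps are rejected near sharp peaks of $h$ and small steps move slowly. We therefore split the variance across scales along a Brownian filtration, as in the localization method of Chen and Eldan (2022).

### 4.1 Setup and notation

Fix $h\in\mathcal H_M$. Let $(B_t)_{0\le t\le1}$ be standard Brownian motion under $\mathbb P$, and put $\mathbb Q=w(B_1)\mathbb P$. For $0<s<1$ define

$$w_s(z)=\mathbb E\,w(z+\sqrt sG),\qquad f_s(z)=\frac{\mathbb E\,(fw)(z+\sqrt sG)}{w_s(z)},\qquad \mu_s=w_s\,\mathcal N(0,(1-s)I_d).$$

The function $\log w_s$ is $M$-Lipschitz, and $f_s$ is smooth and bounded. Under $\mathbb Q$, the point $B_{1-s}$ has law $\mu_s$, and $f_s(B_{1-s})$ is the conditional expectation of $f(B_1)$ given the path up to time $1-s$. The variance still unresolved at scale $s$ is

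$$\Delta_s=\mathbb E_{\mathbb Q}\big(f(B_1)-f_s(B_{1-s})\big)^2.$$

In the notation of (2), write $\mathbb E_z$ for expectation given $Z=z$, and set

$$V=\frac{w(X)}{w_s(Z)},\qquad V'=\frac{w(Y)}{w_s(Z)},\qquad D_s(z)=\tfrac12\mathbb E_z\big[\min(V,V')(f(X)-f(Y))^2\big].$$

Then $\int D_s\,d\mu_s=\mathcal E_s(f)$. Given $Z=z$, the weight $V$ satisfies (F1) with $\delta=M\sqrt s$.

**Lemma 2 (Local estimates).** *Let $M^2s\le1/8$. For each $z$ there is a number $c_z$ such that*

$$\mathbb E_z\big[(f(X)-c_z)^2\min(1,V)\big]\le CD_s(z). \tag{6}$$

*Moreover,*

$$\int|\nabla f_s|^2d\mu_s\le \frac Cs\,\mathcal E_s(f). \tag{7}$$

*Proof.* We have $V^2\le\min(1,V)(V+V^2)$. Cauchy–Schwarz therefore gives

$$(\mathbb E_z[V\psi_1\psi_2])^2\le\mathbb E_z[\psi_1^2\min(1,V)]\ \mathbb E_z[\psi_2^2(V+V^2)]. \tag{8}$$

Taking $\psi_1=\psi_2=1$ and using (F1) shows that $a:=\mathbb E_z\min(1,V)\ge c$. Put $c_z=a^{-1}\mathbb E_z[f(X)\min(1,V)]$. Since $\min(V,V')\ge\min(1,V)\min(1,V')$,

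$$D_s(z)\ge a\,\mathbb E_z[(f(X)-c_z)^2\min(1,V)].$$

This proves (6).

For a unit vector $v$, differentiating the Gaussian kernel gives

$$\sqrt s\,\partial_vf_s(z)=\mathbb E_z[V(f(X)-c_z)\psi],\qquad \psi=\langle v,G\rangle-\mathbb E_z[V\langle v,G\rangle].$$

By (F1) and Cauchy–Schwarz, $\mathbb E_z[\psi^2(V+V^2)]\le C$. Now (8) and (6) give $s|\nabla f_s(z)|^2\le CD_s(z)$, and integration gives (7). ∎

### 4.2 Three ranges of scales

**Lemma 3 (Top rung).** *If $M^2s\le1/8$, then*

$$\mathrm{Var}_\mu f-\Delta_s\le CMe^{M^2/4}\mathcal E_1(f)+CM^2e^{M^2/8}s^{-1}\mathcal E_s(f).$$

*Proof.* The left side equals $\mathrm{Var}_{\mu_s}f_s$. Apply Theorem 1 to $\mu_s$ and $f_s$ in the coordinate $z/\sqrt{1-s}$. This change of coordinates increases neither Lipschitz constants nor gradients. The gradient term is bounded by (7).

For the independence term, fix $z_1,z_2$. Take independent $X_i=z_i+\sqrt sG_i$, with weights $V_i=w(X_i)/w_s(z_i)$. Then $f_s(z_1)-f_s(z_2)=\mathbb E[V_1V_2(f(X_1)-f(X_2))]$. The argument for (8) gives

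$$(f_s(z_1)-f_s(z_2))^2\le C\,\mathbb E\big[\min(1,V_1)\min(1,V_2)(f(X_1)-f(X_2))^2\big].$$

Also,

$$\min\{w_s(z_1),w_s(z_2)\}\min(1,V_1)\min(1,V_2)\le\min\{w(X_1),w(X_2)\}.$$

Integrating over independent $z_i\sim\mathcal N(0,(1-s)I_d)$ bounds the independence energy of $f_s$ by $C\mathcal E_1(f)$. ∎

The next lemma is the source of the double logarithm. At scale $s$, large weights occur only on a set of conditional probability about $e^{-1/(2M^2s)}$. A logarithmic Sobolev inequality makes such a small set easy to leave, as in the spectral-profile method (Goel et al., 2006). The next step size can therefore be smaller by a factor $M^2s$.

**Lemma 4 (Squaring the step size).** *If $0<s'<s$ and $M^2s\le1/8$, then*

$$\Delta_s-\Delta_{s'}\le C\mathcal E_s(f)+C\,\frac{M^2s^2}{s'}\,\mathcal E_{s'}(f).$$

*Proof.* **Step 1 (Conditioning).** Work under $\mathbb Q$ given $B_{1-s}=z$, with $X=B_1$ and $V=w(X)/w_s(z)$. The point $Z'=B_{1-s'}$ has law

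$$\kappa=\frac{w_{s'}}{w_s(z)}\,\mathcal N(z,(s-s')I_d).$$

Put $g=f_{s'}-c_z$. By orthogonality of martingale increments, $\Delta_s-\Delta_{s'}$ is the $\mu_s$-average of $\mathrm{Var}_\kappa f_{s'}$, and this variance is at most $\int g^2d\kappa$.

**Step 2 (Moderate weights).** Define $H(Z')=\mathbb E_{\mathbb Q}[\max(1,V)\mid Z']$ and $A=\{H>e\}$. Conditional Cauchy–Schwarz gives

$$g(Z')^2\le H(Z')\ \mathbb E_{\mathbb Q}\Big[\frac{(f(X)-c_z)^2}{\max(1,V)}\,\Big|\,Z'\Big].$$

Since $V/\max(1,V)=\min(1,V)$, inequality (6) yields $\int_{A^c}g^2d\kappa\le CD_s(z)$.

**Step 3 (Large weights).** Let $\delta^2=M^2s$ and $p=\delta^{-2}-1\ge7$. Markov's inequality, Jensen's inequality and (F1) give

$$\kappa(A)\le e^{-p}\big(1+\mathbb E_zV^{p+1}\big)\le2e\cdot e^{-1/(2\delta^2)}.$$

Use the entropy inequality

$$\int g^2\psi\,d\kappa\le\mathrm{Ent}_\kappa(g^2)+\log\Big(\int e^\psi d\kappa\Big)\int g^2d\kappa$$

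with $\psi=\mathbf 1_A/(2\delta^2)$. The logarithm is at most $\log(1+2e)<2$. By (F3),

$$\int_Ag^2d\kappa\le20\delta^2s\int|\nabla f_{s'}|^2d\kappa+4\delta^2\int g^2d\kappa.$$

**Step 4 (Averaging).** Since $4\delta^2\le1/2$, Steps 2 and 3 give

$$\int g^2d\kappa\le CD_s(z)+40M^2s^2\int|\nabla f_{s'}|^2d\kappa.$$

Averaging over $z\sim\mu_s$ turns $\kappa$ into $\mu_{s'}$. Apply (7) at scale $s'$. ∎

**Lemma 5 (Bottom rung).** *If $M^2sd\le10^{-4}$, then*

$$\Delta_s\le e\,\mathcal E_s(f)+64\,\mathcal E_s^{\rm rw}(f)+\tfrac12\mathrm{Var}_\mu f.$$

*Proof.* Assume $\int f\,d\mu=0$, and let $S=\{x:\sqrt{2s}\,|x|\ge7\}$.

**Step 1 (Truncation).** Reweight the law of $(Z,X,Y)$ in (2) by $w_s(Z)VV'$, and call the result $\tilde{\mathbb Q}$. Under this law, $X$ and $Y$ are conditionally independent and identically distributed given $Z$, and each has marginal $\mu$. Moreover, $\Delta_s=\frac12\mathbb E_{\tilde{\mathbb Q}}(f(X)-f(Y))^2$.

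When $\max(V,V')\le e$, we have $VV'\le e\min(V,V')$. On the complementary event, use $(f(X)-f(Y))^2\le2f(X)^2+2f(Y)^2$. By symmetry,

$$\Delta_s\le e\,\mathcal E_s(f)+2\int f^2b\,d\mu,\qquad b(x)=\tilde{\mathbb Q}\big(\max(V,V')>e\mid X=x\big). \tag{9}$$

**Step 2 (Outside $S$).** By (F1),

$$\tilde{\mathbb Q}(V'>e\mid Z,X)\le e^{-4}\,\mathbb E_ZV^5\le0.02.$$

The reweighting changes the law of $(Z,X)$ by the factor $w(X)$, so it leaves the conditional law of $Z$ given $X$ unchanged. Jensen's inequality gives $\log V\le h(X)-\mathbb E_Zh(Y)$. Hence, for $x\notin S$,

$$\mathbb E[(\log V)_+\mid X=x]\le M\,\mathbb E\big[|Y-x|\,\big|\,X=x\big]\le M\big(s|x|+\sqrt{2sd}\big)\le0.07.$$

By Markov's inequality, $b\le0.09<1/8$ outside $S$.

**Step 3 (Inside $S$).** Let $m$ be the Lebesgue density of $\mu$, let $x\in S$, and put $y=x+\sqrt{2s}\,\xi$. With probability at least $0.158-1/32>1/8$, both $\langle x,\xi\rangle\le-|x|$ and $|\xi|^2\le32d$ hold. On this event,

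$$\log\frac{m(y)}{m(x)}\ge7-32sd-8M\sqrt{sd}\ge6.$$

Write $q(x,y)$ for the symmetric random-walk density. Using $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$,

$$\frac18\int_Sf^2d\mu\le\iint_{m(y)\ge e^6m(x)}f(x)^2m(x)q(x,y)\,dx\,dy\le4\mathcal E_s^{\rm rw}(f)+2e^{-6}\int f^2d\mu.$$

Substitute into (9), using $b\le1$ on $S$. The coefficient of $\int f^2d\mu$ is $1/4+32e^{-6}<1/2$. ∎

### 4.3 Main theorem

Define

$$s_j=M^{-2}\,8^{-2^{j-1}},\qquad J=\min\{j\ge1:8^{2^{j-1}}\ge10^4d\}.$$

Thus $J=O(\log\log(d+2))$, and $J\le5$ for $d\le10^{10}$. At each iteration, the **ladder sampler** makes one of the following MH moves, each with probability $1/4$:

1. an independence move;
2. a pCN move of step size $s_1$;
3. a pCN move with step size drawn uniformly from $\{s_1,\dots,s_J\}$;
4. a random-walk move of step size $s_J$.

**Theorem 6 (Gap certificate).** *For all $d\ge1$, $M\ge1$ and $h\in\mathcal H_M$, the spectral gap $\gamma$ of the ladder sampler satisfies*

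$$\boxed{\ 1/\gamma\le C\big(Me^{M^2/4}+J\big).\ }$$

*Proof.* Consider first any sequence $1/(8M^2)\ge s_1>\dots>s_J$ with $M^2s_Jd\le10^{-4}$. Write

$$\mathrm{Var}_\mu f=(\mathrm{Var}_\mu f-\Delta_{s_1})+\sum_{j=2}^J(\Delta_{s_{j-1}}-\Delta_{s_j})+\Delta_{s_J}.$$

Lemmas 3–5 give

$$c\,\mathrm{Var}_\mu f\le Me^{M^2/4}\mathcal E_1(f)+\frac{M^2e^{M^2/8}}{s_1}\mathcal E_{s_1}(f)+\sum_{j=2}^J\Big(1+\frac{M^2s_{j-1}^2}{s_j}\Big)\mathcal E_{s_j}(f)+\mathcal E^{\rm rw}_{s_J}(f). \tag{10}$$

For the ladder, $M^2s_{j-1}^2=s_j$, and the second coefficient is $8M^4e^{M^2/8}\le CMe^{M^2/4}$. Compare (10) with the Dirichlet form of the sampler, which is

$$\frac14\Big(\mathcal E_1+\mathcal E_{s_1}+\frac1J\sum_{j=1}^J\mathcal E_{s_j}+\mathcal E^{\rm rw}_{s_J}\Big).\qquad∎$$

### 4.4 Certification on a credible set

**Corollary 7 (Local gradient bound).** *Suppose only that $h$ is $M$-Lipschitz on a closed centred ball of radius $R\ge\sqrt d+1$, and that this ball contains a set $\mathcal K$ with $\mu(\mathcal K)\ge1-\alpha$. Let $\Pi$ be the projection onto the ball. Run the ladder sampler for $\tilde\mu\propto(w\circ\Pi)\nu$, and record only its visits to $\mathcal K$.*

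*The recorded chain is reversible for $\mu(\cdot\mid\mathcal K)$ and satisfies the bound of Theorem 6. At stationarity, it uses on average at most $(1+2M)/(1-\alpha)$ evaluations per recorded step.*

*Proof.* The function $h\circ\Pi$ is globally $M$-Lipschitz, so Theorem 6 applies. Recording a reversible chain on a subset preserves reversibility.

Extend a function $f$ on $\mathcal K$ to $\tilde f$, its expected value at the first visit to $\mathcal K$. Since $\tilde f$ is harmonic off $\mathcal K$, its energy is $\tilde\mu(\mathcal K)$ times the energy of $f$ for the recorded chain. Its variance is at least $\tilde\mu(\mathcal K)\mathrm{Var}_{\mu(\cdot\mid\mathcal K)}f$. So recording does not reduce the gap.

The radial weight $\chi(t)=t^{d-1}e^{-t^2/2}$ decreases on $[R-1,\infty)$ and satisfies $\chi(R+t)\le\chi(R)e^{-t^2/2}$ for $t\ge0$. Along the ray in direction $\theta$, the unnormalised mass outside the ball is therefore at most $w(R\theta)\chi(R)\sqrt{\pi/2}$. The mass inside is at least $w(R\theta)\chi(R)(1-e^{-M})/M$. Their ratio is at most $2M$, so $\tilde\mu(\mathcal K)\ge(1-\alpha)/(1+2M)$. Kac's return-time formula gives the cost. ∎

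## 5 Why No Metropolis–Hastings Sampler Does Better

**Theorem 8 (Optimal certificate).** *For $M\ge1$ and $d\ge\max(M^4,8)$,*

$$c\big(Me^{M^2/4}+\log\log d\big)\le\frac1{\gamma^*(M,d)}\le C\big(Me^{M^2/4}+\log\log d\big).$$

The upper bound follows from Theorem 6. Sections 5.1 and 5.2 prove the two parts of the lower bound.

Fix a proposal $Q$, and let $\gamma=\inf_{h\in\mathcal H_M}\gamma(Q,h)$. The measure $\sigma=\sqrt{p(x,y)p(y,x)}\,\lambda$ does not depend on $h$, and has mass at most one by Cauchy–Schwarz. By (1),

$$\mathcal E_Q(f)\le\frac12\int\sqrt{w(x)w(y)}\,(f(x)-f(y))^2\,d\sigma. \tag{11}$$

Both constructions hide a randomly oriented feature from the proposal, a standard device in oracle lower bounds.

### 5.1 First barrier: two hidden modes

We show that $\gamma\le Ce^{-M^2/4}/M$.

**Step 1 (Targets).** Let $\Pi$ project onto the centred ball of radius $R$, where $R^2=d+5\sqrt d$. For a unit vector $\theta$, put

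$$w_\theta(x)=\exp\big(M\langle\Pi x,\theta\rangle-M^2/2\big).$$

The variable $|G+M\theta|^2$ has mean at most $d+\sqrt d$ and variance at most $6d$. By Chebyshev's inequality,

$$\int w_\theta\,d\nu\ge\mathbb P(|G+M\theta|\le R)\ge\tfrac12.$$

Draw $\theta,\theta'$ independently and uniformly, and take $\mu\propto(w_\theta+w_{\theta'})\nu$. Its log-weight is $M$-Lipschitz, and its normalising constant is at least one.

The half-space $A=\{x:\langle x,\theta-\theta'\rangle>0\}$ has $\mu$-mass $1/2$ by reflection. The normalised weight is at most $2w_\theta$ on $A$ and at most $2w_{\theta'}$ off $A$. Testing with $\mathbf 1_A$ gives

$$\gamma\le8\int\min\{w_\theta(x)p(x,y),\,w_{\theta'}(y)p(y,x)\}\,d\lambda. \tag{12}$$

**Step 2 (Averaging).** A coordinate of $\theta$ has density at most $\sqrt{d/2\pi}\,e^{-(d-3)t^2/2}$. This is at most twice the density of $\mathcal N(0,1/(d-3))$. Put $a=MR/\sqrt{d-3}$, so that $M^2\le a^2\le M^2+10$. Let $g,g'$ be independent standard normal variables. For any $x$ and any nondecreasing $\Psi\ge0$,

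$$\mathbb E\Psi(M\langle\Pi x,\theta\rangle)\le2\,\mathbb E\Psi(a|g|)\le4\,\mathbb E\Psi(ag).$$

For $p,p'>0$, independence of $g+g'$ and $g-g'$ gives

$$\mathbb E\min\{pe^{ag},p'e^{ag'}\}=\sqrt{pp'}\,e^{a^2/4}\,\mathbb Ee^{-|a(g-g')+\log(p/p')|/2}\le\sqrt{pp'}\,\frac{2e^{a^2/4}}{a\sqrt\pi}.$$

The last step uses that $a(g-g')$ has density at most $1/(2a\sqrt\pi)$. Averaging (12) over $\theta$ and $\theta'$ now yields

$$\gamma\le Ca^{-1}e^{a^2/4-M^2/2}\int d\sigma\le Ce^{-M^2/4}/M.\qquad∎$$

### 5.2 Second barrier: a hidden ridge

**Lemma 9 (Ridge bound).** *Let $E\subseteq\mathbb R^d$ be a subspace of dimension $k\ge5$, with orthogonal projection $P_E$. Writing $v=P_E(y-x)$,*

$$\gamma\le2e\int\min(1,k|v|^2)\,e^{-|v|/2}\,\sigma(dx,dy).$$

*Proof.* For $u\in E$, take the unnormalised weight and test function

$$w(x)=e^{-|P_Ex-u|},\qquad f(x)=F(P_Ex-u),\qquad F(\zeta)=(1-|\zeta|)_+.$$

The log-weight is concave and $1$-Lipschitz.

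Under the target, the symmetrised density of $\zeta=P_Ex-u$ is proportional to $e^{-|\zeta|-|\zeta|^2/2}\cosh\langle u,\zeta\rangle$. Substituting $2\zeta$ for $\zeta$ shows that $\{|\zeta|\le2\}$ has at least $2^ke^{-5/2}\ge2$ times the mass of $\{|\zeta|\le1\}$. So the support of $f$ has mass at most $1/2$, and $\mathrm{Var}_\mu f\ge\frac12\int f^2d\mu$.

On that support, $w\ge1/e$. The triangle inequality gives $\sqrt{w(x)w(y)}\le e^{-|v|/2}$. The normalising constant cancels in the Rayleigh quotient, so (11) implies

$$\frac\gamma e\int f^2d\nu\le\int e^{-|v|/2}(f(x)-f(y))^2d\sigma.$$

Integrate over $u\in E$ with respect to Lebesgue measure. With norms taken in $L^2(E)$,

$$\frac\gamma e\|F\|^2\le\int e^{-|v|/2}\,\|F(\cdot+v)-F\|^2\,d\sigma.$$

If $\omega_k$ is the volume of the unit ball, then $\|F\|^2=2\omega_k/((k+1)(k+2))$ and $\|\langle v,\nabla F\rangle\|^2=\omega_k|v|^2/k$. Hence $\|F(\cdot+v)-F\|^2\le k|v|^2\|F\|^2$. The same quantity is at most $2\|F\|^2$ because $F\ge0$. The lemma follows. ∎

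To finish the proof of Theorem 8, average Lemma 9 over a uniformly random $E$. Put $b=|y-x|/\sqrt d$; pairs with $b=0$ contribute nothing. The Beta law of $|v|^2/|y-x|^2$ gives

$$\mathbb E|v|^2=kb^2,\qquad \mathbb E|v|^{-2}=\frac{d-2}{(k-2)\,db^2}\le\frac2{kb^2}.$$

Since $e^{-t/2}\le3/t^2$,

$$\gamma\le2e\int\psi_k(b)\,d\sigma,\qquad \psi_k(b)=\min\Big\{k^2b^2,\ 1,\ \frac6{kb^2}\Big\}. \tag{13}$$

Thus a move is useful against codimension $k$ only if $b$ lies roughly between $1/k$ and $1/\sqrt k$.

Take $k_j=2^{3^j}$ for $1\le j\le N=\lfloor\log_3\log_2d\rfloor$. For every $b$ we have $\sum_j\psi_{k_j}(b)\le4$:

- The terms with $k_jb\le1$ sum to at most $2$.
- The first term with $k_jb>1$ is at most $1$.
- Each later term is at most $6k_{j-1}^2/k_j=6/k_{j-1}$, and these sum to less than $1$.

Summing (13) over $j$ gives $N\gamma\le8e$. Together with Section 5.1, this proves Theorem 8. ∎

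### 5.3 A fixed number of step sizes

Let $\gamma_J^*(M,d)$ be the best worst-case gap among samplers that choose, with fixed probabilities, between the independence move and pCN or random-walk moves having at most $J$ distinct step sizes.

**Theorem 10 (Step-size trade-off).** *For $M,J\ge1$ and $d\ge8$,*

$$c_{M,J}\,d^{-1/(2^J-1)}\le\gamma_J^*(M,d)\le C(\log d)^6\,d^{-1/(2^J-1)},$$

*where $c_{M,J}>0$ depends only on $M$ and $J$.*

*Proof.* **Lower bound.** Put $\eta=d^{-1/(2^J-1)}$ and $s_j=10^{-4}M^{-2}\eta^{2^j-1}$. Then $M^2s_Jd=10^{-4}$, and every coefficient in (10) is at most $C_M/\eta$. Choose uniformly among the $J+2$ moves that appear there.

**Upper bound.** Consider such a sampler, with worst-case gap $\gamma$. We may assume $\gamma\ge1/d$. Inequality (11), and hence Lemma 9, holds with $\sigma$ averaged over the moves.

For a pCN move of step size $s$, the image of $\sigma$ under $(x,y)\mapsto y-x$ is $\mathcal N(0,2sI_d)$. For a random-walk move, it is dominated by this law, by Cauchy–Schwarz. Using $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$, we obtain

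$$\gamma\le2e\max_s\ \min\big\{2k^2s,\ e^{-\sqrt{ks}/2}+e^{-k/16}\big\},\qquad5\le k\le d.$$

The maximum is over the step sizes in use, including $s=1$.

Let $L=4\log^2(12d)$. If $k\ge L$ and $ks\ge L$, the second entry is at most $1/(6d)$, and $2e/(6d)<\gamma$. So each integer $k\in[L,d]$ requires a step size satisfying

$$ks<L,\qquad k^2s\ge\gamma/11.$$

The independence move never qualifies. If one step size serves both $k$ and $k'$, then $k'<11Lk^2/\gamma$.

Set $\Lambda=\lceil11L/\gamma\rceil$, $k_0=\lceil L\rceil$ and $k_{i+1}=\Lambda k_i^2$. No step size serves two of $k_0,\dots,k_J$, so

$$d<k_J=\Lambda^{2^J-1}k_0^{2^J}\le(\Lambda k_0^2)^{2^J-1}.$$

Since $\Lambda k_0^2\le CL^3/\gamma$, the claim follows. ∎

**Remark 11.** Exponents of this form, and the resulting $\log\log$ number of stages, are familiar from batched bandit problems (Perchet et al., 2016). There too they arise from a squaring recursion.

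## 6 Discussion

**Summary of contributions.** A latent gradient bound certifies a spectral gap without any oscillation estimate. The best such gap has inverse of order $Me^{M^2/4}+\log\log d$. The two costs add: independence moves pay for crossing between modes, and the ladder pays for leaving ridges.

**Limitations.** The bound $M$ is an input, and verifying it in high dimension remains a separate problem. The absolute constants are large and unoptimised, so we claim no numerical improvement on the low-dimensional examples of Hu (2026a).

The negative results cover every proposal that is independent of the residual. They do not cover proposals that use $\nabla h$ or several adaptive evaluations per step. The ridge obstruction is carried by sets of very small target mass. It limits the spectral gap, but by itself gives no lower bound on mixing to fixed accuracy from a warm start.

**Future directions.** Two questions remain open: (i) the optimal gap when $d<M^4$, and (ii) whether a fixed number of gradient evaluations per step can remove the $\log\log d$ term.

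## References

- C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.
- G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
- P. Cattiaux and A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. *Bernoulli*, 2022. arXiv:2101.11257.
- Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 2013.
- M. Gabrié, G. M. Rotskoff and E. Vanden-Eijnden. Adaptive Monte Carlo augmented with normalizing flows. *PNAS*, 2022.
- J. Gåsemyr. The spectrum of the independent Metropolis–Hastings algorithm. *J. Theoret. Probab.*, 2006.
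- S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.
- L. Grenioux, A. Durmus, É. Moulines and M. Gabrié. On sampling with approximate transport maps. *ICML*, 2023.
- M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 2014.
- J. Hu. Non-vacuous certification of transport MCMC via oscillation-controlled normalizing flows. arXiv:2606.01078, 2026a.
- J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722, 2026b.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 1996.
- G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.*, 2014.
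- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- S. Samsonov, E. Lagutin, M. Gabrié, A. Durmus, A. Naumov and É. Moulines. Local-global MCMC kernels: the best of both worlds. *NeurIPS*, 2022.
- L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.
- R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
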